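# When Does Decentralized Control Match Centralized? Sharp Variance Limits on a Slotted Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-variance consensus of $N$ noisy single integrators that share a slotted channel. In each slot, at most $b$ disjoint pairs of agents, chosen by a predetermined schedule, measure their state difference exactly and exchange unrestricted messages. With $T=N/b$, no architecture has variance per agent below $(T-1)/2$. If $T/\log^2N\to\infty$, the optimal variance on a nearest-neighbor ring is $T/2+(1/\pi+o(1))\sqrt T\log(N/\sqrt T)$, and three-hop links asymptotically match all-to-all links on every connected graph. Otherwise, no fixed number of hops does so on the ring. For $b=1$, memoryless nearest-neighbor feedback with periodic nonsymmetric gains attains $(1+o(1))N/2$ on every connected graph. In contrast, constant symmetric gains on a ring, with a common delay long enough to serve all links, give at least $T\sqrt N/16$ for every number of hops.

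## I. Introduction

Links that share a wireless channel compete for time, so a richer controller architecture works with older data. Ballotta, Jovanović, and Schenato [1] model this effect by giving all measurements of an $n$-hop controller a common delay $\tau_n$ that increases with $n$. They optimize constant symmetric gains and find that a sparse controller can beat the all-to-all one. They leave other classes of policies and more detailed communication models to future work.

**Related work in control theory** mostly takes the delay as given. Ghaedsharaf *et al.* [2] find the least variance of undirected consensus under a uniform delay. The trade-off of [1] is extended to convergence speed in [3], and the effect of delay on the spatial decay of optimal gains is studied in [4]. Freshness and locality of information are weighed in [5]. Without delays, local relative feedback on a ring has variance per agent of order $N$, both for the static controllers of [6] and for the first-order controllers of [7].

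**Related work in communication and estimation** treats the channel explicitly. The closest is by Vanka, Gupta, and Haenggi [8], who relate transmission range to convergence rate under a slotted protocol. Gossip algorithms [9], [10] activate few links at a time to average fixed data. Sensor scheduling [11] and age-of-information scheduling [12] optimize the order in which sources are served.

**Addressed Problem.** We keep the discrete-time agents, the cost, and the hop parametrization of [1]. We replace the common delay by the resource that motivates it, a channel that serves $b$ links per slot. *How small can the variance be when the schedule and the controller are both optimized, and how many hops does this take?*

**Original Contribution.** We prove lower bounds for all predetermined schedules and all causal controllers, and we construct protocols that match them. To our knowledge, the second-order term on the ring, the resulting bandwidth threshold, and the asymptotic optimality of memoryless nearest-neighbor feedback for $b=1$ are new. The leading lower bound is a counting argument of the kind used in [12]. We also borrow the electrical interpretation of relative measurements [13] and the classical bounds on effective resistance by potentials and flows [14], which we apply in space and time.

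**Preview of Key Results.** Let $T=N/b$. If $T/\log^2N\to\infty$, the optimal variance per agent on a nearest-neighbor ring is

$$
\underbrace{\frac T2}_{\text{latency}}+\underbrace{\Big(\frac1\pi+o(1)\Big)\sqrt T\,\log\frac N{\sqrt T}}_{\text{network}}. \tag{I.1}
$$

This is the counterpart of the decomposition in [1]. Every architecture pays the first term, and the two terms are comparable when $T$ is of order $\log^2N$. Table I lists the results for a single channel.

**Table I.** Variance per agent for $b=1$ and $N\to\infty$.

| Controller | Links | Variance |
|---|---|---|
| Any | All-to-all | $\ge (N-1)/2$ |
| Optimal | Ring, one hop | $N/2+(1+o(1))\sqrt N\log N/(2\pi)$ |
| Best memoryless, gains in $[0,1]$ | Any connected graph, one hop | $N/2+O(N^{6/7})$ |
| Memoryless, symmetric gains in $[0,1]$ | All-to-all | $\ge 3N/4-O(\log N)$ |
| Law of [1], delay at least the number of links | Ring, any number of hops | $\ge N^{3/2}/16$ |

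**Paper Outline.** Section II states the problem. Section III gives the lower bounds and Section IV the protocols. Section V combines them and compares the result with [1]. Section VI treats memoryless feedback, and Section VII concludes. Longer proofs are in the Appendix.

## II. Problem Setup

The agents are the $N\ge3$ vertices of a connected undirected graph $G$. Their states obey

$$
x(k+1)=x(k)+u(k)+w(k),\qquad x(0)=0, \tag{II.1}
$$

where the $w(k)\sim\mathcal N(0,I_N)$ are independent. The consensus error is $\Omega x$, with $\Omega=I_N-\mathbf 1\mathbf 1^\top/N$. Logarithms are natural.

**Assumption 1 (Communication model).** In slot $k$, at most $b$ pairwise disjoint links are active, where $1\le b\le N/2$. Each joins two agents within $n$ hops in $G$, and the schedule is fixed in advance. The endpoints of an active link $\{i,j\}$ learn $x_i(k)-x_j(k)$ and may exchange everything they know. Each agent $i$ then chooses $u_i(k)$ from its own knowledge.

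**Remark 1 (Relation to [1]).** Here a measurement is taken when its link is served, and latency comes from waiting for service. A long link costs the same as a short one, which favors dense architectures. Our results concern this model and do not contradict those of [1].

A *protocol* is a schedule together with causal, possibly nonlinear, control laws.

**Problem 1.** Choose a protocol to minimize the variance per agent,

$$
V=\limsup_{H\to\infty}\frac1{NH}\sum_{k=1}^{H}\mathbb E\|\Omega x(k)\|^2. \tag{II.2}
$$

We write $V_n(G)$ for the infimum, and $V_{\rm all}$ when every pair may be linked. Throughout, $T=N/b\in[2,N]$, and $b$ may depend on $N$. Note that $\log(N/\sqrt T)\ge\frac12\log N$.

**Open-Loop Coordinates.** Let $z(k)=\sum_{l<k}w(l)$, and let $\bar z(k)$ be its mean over agents. Agent $i$ knows $x_i-z_i$, which is the sum of its own inputs. An active link therefore reveals $z_i(k)-z_j(k)$, which we call its *measurement*. By induction, the agents learn nothing else about the noise. Agent $i$ can set $x_i(k+1)-z_i(k+1)$ to any quantity that it knows after slot $k$.

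## III. Fundamental Limits

The bounds in this section hold even if all agents see every measurement immediately. Let $\Sigma_k$ be the conditional covariance of $z(k+1)$ given the measurements up to slot $k$. Then

$$
\mathbb E\|\Omega x(k+1)\|^2\ge\operatorname{tr}(\Omega\Sigma_k\Omega). \tag{III.1}
$$

**Proposition 1 (Cost of latency).** For $k\ge T$, the $j$th smallest eigenvalue of $\Omega\Sigma_k\Omega$ on $\mathbf 1^\perp$ is at least $j/b$. Hence $V_{\rm all}\ge (T-1)/2$.

*Proof.* Let $m=\lceil j/b\rceil$. Let $S\subset\mathbf 1^\perp$ be spanned by the vectors $e_i-e_{i'}$ of the links active in slots $k-m+2,\dots,k$, so that $\dim S\le(m-1)b<j$.

The measurements are determined by $w(0),\dots,w(k-m)$ and the projections of the last $m$ noise vectors on $S$. Conditioning on all of these gives $\Sigma_k\succeq m\Pi_{S^\perp}$, where $\Pi$ denotes orthogonal projection. The eigenvalue bound follows. Summing over $j\le N-1$ gives $V\ge(N-1)/(2b)$. ∎

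**Proposition 2 (Cost of locality).** Fix $n$ and let $N\to\infty$. Then

$$
V_n(\text{ring})\ge\frac T2+\frac{c-o(1)}{\pi n}\sqrt T\log\frac N{\sqrt T} \tag{III.2}
$$

with $c=1/\sqrt2$. If $T/\log^2N\to\infty$, then (III.2) holds with $c=1$.

*Proof.* See Appendix A. ∎

In the proof, a slow spatial wave is bent slightly so that the endpoints of every active link agree. Such a wave is invisible to the measurements. With only $b$ links per slot, it also takes little noise energy to produce.

## IV. Control Design

**Ring Topology.** Place $b$ *couriers* on the ring with gaps $\lfloor T\rfloor$ or $\lceil T\rceil$. In each slot, every courier activates the edge in front of it and advances by one agent. These links are disjoint because $T\ge2$. Agents pass on everything they know. Gathering data along a moving route also underlies path averaging [10].

Fix an agent $i$ and a large slot $k$. Unroll the ring onto $\mathbb Z$ with $i$ at $0$, and call $\{y,y+1\}$ *edge $y$*. The couriers unroll into *sweeps*, each of which uses every edge once. Below we perturb the timing, but the sweeps always pass all agents in the same order and never interleave at an agent.

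Number the sweeps backward in time, so that sweep 1 is the last to have used both edges at $0$ by slot $k$. We use three timing quantities:

- $\alpha$ is $k+1$ minus the slot of the later of these two uses;
- $T'$ is the longest time between successive uses of an edge;
- $\ell_r(y)$ is the time between the uses of edges $y-1$ and $y$ by sweep $r$.

Let $I\ni0$ be an interval of $N$ integers. Let $p_0,\dots,p_R$ be probability vectors on $I$, with $p_0$ the point mass at $0$ and $p_R$ uniform. Put $F_r(y)=\sum_{y'\le y}p_r(y')$ and $D_r=F_r-F_{r-1}$.

**Lemma 1 (From flows to controllers).** Suppose that, after slot $k$, agent $i$ knows the measurement of sweep $r$ on edge $y$ whenever $D_r(y)\ne0$. Then it can ensure

$$
\mathbb E\big(x_i(k+1)-\bar z(k+1)\big)^2\le\alpha+T'\sum_{r=1}^{R-1}\|p_r\|^2+\sum_{r=1}^R\sum_{y\in I}\ell_r(y)\big(|D_r(y)|+p_{r-1}(y)+p_r(y)\big)^2. \tag{IV.1}
$$

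*Proof.* Let $r(y,l)$ count the sweeps among $1,\dots,R$ that use edge $y$ after slot $l$. Define

$$
f_y(l)=F_{r(y,l)}(y)-F_{r(y-1,l)}(y-1),\qquad y\in I.
$$

The entries of $f(l)$ sum to one. Also $f(k)=p_0$, since $D_r(y)=0$ for uses after slot $k$. The increment $f(l)-f(l-1)$ is the sum of $-D_r(y)(e_y-e_{y+1})$ over the uses in slot $l$. Summation by parts gives

$$
z_i(k+1)-\sum_{l=0}^kf(l)^\top w(l)=\sum_{l=1}^k\big(f(l)-f(l-1)\big)^\top z(l).
$$

Agent $i$ knows the right side, so it can make $x_i(k+1)=\sum_lf(l)^\top w(l)$. The left side of (IV.1) then equals $\sum_l(\|f(l)\|^2-1/N)$.

Entries whose two indices both equal $R$ are $1/N$, and the term $-1/N$ absorbs them. If both indices equal $r<R$, the entry is $p_r(y)$. These entries give the first two terms of (IV.1). The indices are $r-1$ and $r$ during $\ell_r(y)$ slots, when the entry is $p_{r-1}(y)+D_r(y)$ or $p_r(y)-D_r(y)$. These give the last term. ∎

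Since $\|\Omega x\|^2\le\sum_i(x_i-\bar z)^2$, the average of (IV.1) over $i$ and $k$ bounds $V$. The agents apply no input during the finitely many initial slots.

**Proposition 3 (Near-optimal ring protocol).** There is an absolute constant $C$ such that $V_1(\text{ring})\le T/2+C\sqrt T\log N$ for all $N$ and $b$. If $T\to\infty$, then $V_1(\text{ring})$ is at most (I.1).

*Proof.* Take $I=\{1-N,\dots,0\}$, $q=\lceil\sqrt T\rceil$, and $R=\lceil N/q\rceil$. For $r\ge1$, let $p_r$ be uniform on the last $\min(rq,N)$ sites of $I$. The required measurements lie upstream, so each sweep has delivered its own to agent $i$.

Here $\ell_r=1$, $T'\le T+1$, and $\alpha$ averages at most $T/2+1$. Moreover, $\|p_r\|^2=1/(rq)$ for $1\le r<R$. The vector $D_r$ has at most $rq$ nonzero entries, each of size at most $1/r$. The two sums in (IV.1) are therefore $O(\sqrt T\sum_{r\le R}1/r)$, which proves the first claim. The second is proved in Appendix B. ∎

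### A. General Network Topology

The cube of a connected graph with at least three vertices has a Hamiltonian cycle [15]. Running the ring protocols on this cycle gives

$$
V_3(G)\le V_1(\text{ring})\qquad\text{for every connected }G. \tag{IV.2}
$$

Unrestricted links remove the dependence on $N$.

**Proposition 4 (All-to-all protocol).** Uniformly in $N$, we have $V_{\rm all}\le T/2+O(T^{3/4}\sqrt{\log T})$.

*Proof.* See Appendix C. ∎

## V. The Centralized–Decentralized Trade-off

We can now state the main results.

**Theorem 1 (Optimal variance on the ring).** Under Assumption 1, fix $n$ and let $N\to\infty$. Then

$$
V_n(\text{ring})=\frac T2+\Theta(\sqrt T\log N),
$$

with constants that depend only on $n$. If $T/\log^2N\to\infty$, then

$$
V_1(\text{ring})=\frac T2+\Big(\frac1\pi+o(1)\Big)\sqrt T\log\frac N{\sqrt T}.
$$

*Proof.* Combine Propositions 2 and 3 with $V_n\le V_1$. ∎

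**Theorem 2 (Bandwidth threshold).** Under Assumption 1, let $N\to\infty$.

1. If $b=o(N/\log^2N)$, then $V_3(G)/V_{\rm all}\to1$ uniformly over connected graphs $G$.
2. For each fixed $n\ge1$, we have $V_n(\text{ring})/V_{\rm all}\to1$ if and only if $b=o(N/\log^2N)$.

*Proof.* The condition on $b$ says that $\sqrt T\log N=o(T)$. The first claim and the sufficiency in the second then follow from Propositions 1 and 3 and (IV.2).

If the condition fails, then $T=O(\log^2N)$ along a subsequence, on which we may assume that $T$ is bounded or tends to infinity. If $T$ is bounded, Proposition 4 gives $V_{\rm all}=O(1)$, whereas $V_n(\text{ring})\to\infty$ by Theorem 1. If $T\to\infty$, the same results give $V_{\rm all}\le(1+o(1))T/2$ and $V_n(\text{ring})\ge(1+\varepsilon)T/2$ for some $\varepsilon>0$. ∎

### A. Comparison with Constant Gains

The $n$-hop ring has $nN$ links, so serving all of them takes at least $nT$ slots. We evaluate the control law of [1] with this delay.

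**Proposition 5 (Cost of a common delay).** On the ring, let $1\le n<N/2$ and $u(k)=-Kx(k-\tau)$ with $\tau\ge nT$. Let $K$ be symmetric and supported within $n$ hops, with $K\mathbf 1=0$. Then the variance per agent is at least $T\sqrt N/16$.

*Proof.* By [1, Proposition 4], finite variance requires the eigenvalues of $K$ on $\mathbf 1^\perp$ to lie in $(0,2\sin\frac\pi{4\tau+2})$. They are thus below $\bar\lambda=\pi/(2\tau)$.

A mode with eigenvalue $\lambda$ has variance $\|h\|^2$, where $h_0=\dots=h_\tau=1$ and $h_{k+1}-h_k=-\lambda h_{k-\tau}$. Hence $\|h\|^2\ge\tau$ and $V\ge nT/2$. This settles the case $n>N/(2\pi)$. We also have

$$
1=\sum_{k\ge0}(h_k-h_{k+1})(h_k+h_{k+1})\le2\lambda\|h\|^2. \tag{V.1}
$$

Now let $n\le N/(2\pi)$. Put $g(\theta)=N^{-1}\sum_{i,j}K_{ij}\cos(\theta\operatorname{dist}(i,j))$, a cosine polynomial of degree at most $n$ with $g(0)=0$. At multiples of $2\pi/N$ it is a Rayleigh quotient of $K$, so it lies in $[0,\bar\lambda]$.

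Bernstein's inequality $\|g'\|_\infty\le n\|g\|_\infty$ gives $\|g\|_\infty\le2\bar\lambda$. Applied twice, it then gives $g(\theta)\le\bar\lambda n^2\theta^2$. So some eigenvalue on $\mathbf 1^\perp$ is at most $g(2\pi/N)\le2\pi^3n^2/(\tau N^2)$, and (V.1) yields $V\ge TN/(4\pi^3n)$. The geometric mean of the two bounds on $V$ exceeds $T\sqrt N/16$. ∎

For $b=o(N/\log^2N)$, this design loses a factor of at least $(1-o(1))\sqrt N/8$ against the nearest-neighbor optimum, even with the best $n$.

## VI. Memoryless Feedback

The protocols above use memory and long messages. For $b=1$, neither is needed to reach the leading term. In a *gossip protocol*, idle agents apply no input, and the endpoints of the active link $\{i,j\}$ apply

$$
u_i(k)=-\kappa_i(k)\big(x_i(k)-x_j(k)\big),\qquad u_j(k)=-\kappa_j(k)\big(x_j(k)-x_i(k)\big), \tag{VI.1}
$$

with predetermined gains in $[0,1]$. The protocol is *symmetric* if $\kappa_i(k)=\kappa_j(k)$ in every slot.

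**Theorem 3 (One hop without memory).** Let $b=1$. Every connected graph has a periodic nearest-neighbor gossip protocol with $V\le N/2+CN^{6/7}$, where $C$ is an absolute constant.

*Proof.* See Appendix D. ∎

Unequal gains are essential in this class.

**Proposition 6 (Cost of symmetry).** Let $b=1$. Every symmetric gossip protocol has $V\ge3N/4-O(\log N)$, even with all-to-all links. On the hypercube with $N=2^d$ vertices, some symmetric nearest-neighbor gossip protocol has $V\le3N/4+O(N/d)$.

*Proof.* See Appendix E. ∎

## VII. Conclusion and Future Research

Under Assumption 1, a bounded number of hops asymptotically matches all-to-all communication on all connected graphs exactly when the channel serves $o(N/\log^2N)$ links per slot. In that range we found the nearest-neighbor optimum on the ring to second order. We have not determined the second-order constant for $n\ge2$ or the best error exponent in Theorem 3. Bounded message sizes, measurement noise, and double-integrator agents are natural next steps.

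## Appendix

### A. Proof of Proposition 2

**Gaps between contacts.** Fix a protocol and a horizon $H$. For each agent, cut $[0,H]$ at the slots in which the agent is active. Over all agents this gives at most $2bH+N$ *gaps*, whose lengths $g\ge1$ sum to $NH$. Hence

$$
\limsup_{H\to\infty}\frac1{NH}\sum_{\rm gaps}\frac1g\le\gamma \tag{A.1}
$$

holds with $\gamma=2/T$.

Suppose that $T/\log^2N\to\infty$. We may assume $V\le T/2+\sqrt T\log N=(1+o(1))T/2$, since otherwise (III.2) holds. The noise that an agent has received since its last contact is independent of the measurements and of all other noise. So $\Sigma_k$ dominates the diagonal matrix of times since last contact. By (III.1), for large $H$,

$$
\sum_{\rm gaps}g^2\le(1+o(1))\,TNH.
$$

Call a gap *long* if $g>\sqrt T$. The other gaps have total length at most $(2bH+N)\sqrt T=o(NH)$. By the Cauchy–Schwarz inequality, there are at least $(1-o(1))NH/T=(1-o(1))bH$ long gaps. At most $(1+o(1))bH$ gaps remain, and the long ones contribute $o(bH)$ to $\sum1/g$. In this case (A.1) holds with $\gamma=(1+o(1))/T$.

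**Invisible trajectories.** Let $\xi(0)=0,\xi(1),\dots,\xi(k+1)\in\mathbb C^N$ be such that $\xi(l)$ agrees at the endpoints of every link active in slot $l$. Then, for every $v\in\mathbb C^N$,

$$
v^*\Sigma_kv\ge\frac{|v^*\xi(k+1)|^2}{\sum_{l=0}^k\|\xi(l+1)-\xi(l)\|^2}. \tag{A.2}
$$

Indeed, the left side is the squared norm of the projection of $(v,\dots,v)$ on the space of noise sequences whose measurements vanish. The increments of $\xi$ form such a sequence.

Label the agents by $y\in\mathbb Z_N$. If $y$ is linked to $y+\delta$ in slot $l\in(0,H)$, with $|\delta|\le n$, set $s_y(l)=\delta/2$. Set $s_y(0)=s_y(H)=0$ and interpolate linearly. Over a gap of length $g$, the squared increments of $s_y$ sum to at most $n^2/g$.

Take $\theta\in(2\pi/N)\mathbb Z$ with $0<n|\theta|\le1$, and $\rho\in(0,1)$. For $k<H$, define

$$
v_y=\frac{e^{\mathrm i\theta y}}{\sqrt N},\qquad \xi_y(l)=\rho^{k+1-l}\,\frac{e^{\mathrm i\theta(y+s_y(l))}}{\sqrt N}\quad(1\le l\le k+1).
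$$

This trajectory is admissible in (A.2), and $|v^*\xi(k+1)|\ge\cos(n\theta/2)$. Its first increment has squared norm $\rho^{2k}$. For $l\ge1$ and $m=k-l$,

$$
\|\xi(l+1)-\xi(l)\|^2\le(1-\rho)^2\rho^{2m}+\rho^{2m+1}\frac{\theta^2}N\sum_y\big(s_y(l+1)-s_y(l)\big)^2.
$$

Put $\eta=(1-\rho)/(1+\rho)$. Then $\sum_m(1-\rho)^2\rho^{2m}=\eta$ and $\sum_m\rho^{2m+1}\le1/(4\eta)$. As $H\to\infty$, the denominator in (A.2) therefore averages at most $\eta+n^2\theta^2\gamma/(4\eta)$ over $k<H$. Choose $\eta=n|\theta|\sqrt\gamma/2<1$. Jensen's inequality gives

$$
\liminf_{H\to\infty}\frac1H\sum_{k<H}v^*\Sigma_kv\ge\frac{1-n^2\theta^2/4}{n|\theta|\sqrt\gamma}. \tag{A.3}
$$

**Adding the two costs.** Let $d=\lfloor N/(8n\sqrt T)\rfloor$ and take $\theta=\pm2\pi j/N$ for $1\le j\le d$. The corresponding vectors $v$ are orthonormal and lie in $\mathbf 1^\perp$. The $2d$ largest eigenvalues of $\Omega\Sigma_k\Omega$ thus sum to at least $\sum_vv^*\Sigma_kv$. By Proposition 1, the others sum to at least $N(N-1)/(2b)-2dN/b$. With (A.3), we obtain

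$$
V\ge\frac{T-1}2-\frac{\sqrt T}{4n}+\frac{\log d-1}{\pi n\sqrt\gamma}.
$$

Since $\log d=\log(N/\sqrt T)-O(1)$, the two values of $\gamma$ give the two claims. ∎

### B. The Sharp Constant in Proposition 3

The best flow spreads in both directions, so information must also travel against the couriers. We arrange this without spending extra slots.

Fix a smooth probability density $\phi$ supported in $[-B,B]$, with $B\ge1$ and distribution function $\Phi$. Fix an integer $\Lambda\ge2$. Constants in $O(\cdot)$ may depend on $\phi$ and $\Lambda$, while $C_\phi$ depends only on $\phi$. Write $L=\log(N/\sqrt T)$.

**Schedule.** Let $W=\lceil T^{2/3}\rceil$. Split the ring into blocks of between $W$ and $2W$ consecutive edges. On every $\Lambda$th passage of a courier through a given block, the edges of that block are used in reverse order.

Each courier stays within $2W$ of its unperturbed position. For large $T$, the active links are therefore disjoint and the sweeps do not interleave. Successive sweeps pass an agent at intervals $T+O(W)$, with mean $T$. Hence $T'=T+O(W)$, and $\alpha$ averages $T/2+O(W^2/T)=T/2+O(T^{1/3})$.

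We have $\ell_r(y)=1$ unless $y$ is an endpoint of a block that sweep $r$ reverses, in which case $\ell_r(y)\le4W$. A given offset $y$ is a block endpoint for at most a fraction $1/W$ of the agents $i$. In particular, $\max_r\ell_r(y)$ averages $O(1)$ over $i$.

**Flow.** Center $I$ at $0$. Let $q=\lceil\sqrt T\rceil$, $r_0=4\Lambda+10$, $R_1=\lfloor N/(3B\sqrt T)\rfloor$, and $R=2R_1$. Note that $R_1\to\infty$. Let $\delta$ be the distance from $i$ to the nearest block endpoint.

- For $1\le r\le r_0$, let $p_r$ be uniform on $\min(q,\delta+1)$ consecutive agents, starting at $0$ and extending to the side from which sweep 1 arrived.
- For $r_0<r\le R_1$, let $F_r(y)=\Phi\big(y/(r\sqrt T)\big)$.
- For $R_1\le r\le R$, interpolate linearly between $p_{R_1}$ and the uniform vector.

**Availability of measurements.** Sweep 1 has delivered the measurements needed for $D_1$, and $D_r=0$ for $1<r\le r_0$. If $r>r_0$ and $D_r(y)\ne0$, then $|y|\le2Br\sqrt T$. That measurement was taken by slot $k-(r-1)\lfloor T\rfloor+|y|+O(W)$.

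Information crosses a block in either direction within $(\Lambda+2)T$ slots. It therefore reaches $0$ within

$$
(|y|/W+2)(\Lambda+2)T=(2\Lambda+4)T+o(rT)
$$

slots. Since $r>r_0$, it arrives by slot $k$ when $T$ is large, and Lemma 1 applies.

**Initial and final sweeps.** The average of $\|p_1\|^2$ over $i$ is at most $1/q+O(\log T/W)=O(1/\sqrt T)$. For $r\le r_0+1$, the vectors $p_r$ and $D_r$ are bounded and supported on $|y|=O(\sqrt T)$. These sweeps contribute $O(\sqrt T)$ on average to (IV.1).

For $r>R_1$, we have $p_r(y)=O(1/N)$ and $|D_r(y)|\le1/R_1$. These sweeps contribute $O(TR_1/N+N/R_1)=O(\sqrt T)$ on average.

**Main term.** Let $r_0+1<r\le R_1$. The Cauchy–Schwarz inequality gives $\|p_r\|^2\le(r\sqrt T)^{-1}\int\phi^2$. With $s=y/(r\sqrt T)$,

$$
D_r(y)=-\frac{s\phi(s)}r+O(r^{-2}),\qquad p_{r-1}(y)+p_r(y)=O\Big(\frac1{r\sqrt T}\Big),
$$

and both expressions vanish for $|y|>Br\sqrt T+1$. With $\ell_r$ replaced by $1$, Riemann sums bound the contribution of these sweeps by

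$$
\Big(\int(1+s^2)\phi(s)^2\,ds+o(1)\Big)\sqrt T\,L.
$$

It remains to count the terms with $\ell_r(y)>1$. For a block endpoint $y$, the relevant $r$ lie in two arithmetic progressions of step $\Lambda$. They also satisfy $r\ge r_y:=\max\{1,(|y|-1)/(B\sqrt T)\}$. Each term is at most $C_\phi W/r^2$, so their sum is at most $C_\phi W(r_y^{-2}+(\Lambda r_y)^{-1})$. Averaging over $i$ removes the factor $W$, and summing over $y$ gives at most $C_\phi\sqrt T(1+L/\Lambda)$.

Altogether,

$$
\limsup\frac{V_1(\text{ring})-T/2}{\sqrt T\,L}\le\int(1+s^2)\phi(s)^2\,ds+\frac{C_\phi}\Lambda.
$$

Let $\Lambda\to\infty$. Then let $\phi$ run through smooth normalized truncations of the Cauchy density $1/(\pi(1+s^2))$, for which the integral tends to $1/\pi$. ∎

### C. Proof of Proposition 4

By using fewer links if necessary, assume $T\ge3$. The case $b=1$ follows from Proposition 3, so let $b\ge2$. There are absolute constants $\Delta$ and $c_0>0$ such that, for every $b\ge2$, some graph on $b$ vertices has maximum degree at most $\Delta$ and Laplacian $\mathcal L$ with second smallest eigenvalue at least $c_0$ (see, e.g., [16]). Its edges split into at most $2\Delta$ matchings.

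Divide the agents into $b$ groups of size $\lfloor T\rfloor$ or $\lceil T\rceil$, one for each vertex of this graph. Arrange each group as a ring with one courier. Let the couriers pause after each lap, so that all laps take $\lceil T\rceil+2\Delta$ slots.

The first proof in Proposition 3 applies within each group, now with $\ell_r=O(1)$. It prescribes states $\tilde x_i$ with

$$
\mathbb E(\tilde x_i-\bar z_g)^2\le\alpha+O(E),\qquad E=\sqrt T\log T,
$$

where $\bar z_g$ is the mean of $z$ over the group and $\alpha$ averages $T/2+O(1)$. The *leader* of a group is the agent just before the courier's resting place. It has $\alpha=O(1)$ throughout the pause.

Each leader stores an offset $c_g$, initially zero. During the pause, adjacent leaders compare their values of $\tilde x+c$. Each then subtracts from its offset $1/(2\Delta)$ times the sum of the differences. At successive pauses, $\zeta=(\bar z_g+c_g)_g$ obeys

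$$
\zeta(r+1)=\Big(I-\frac{\mathcal L}{2\Delta}\Big)\zeta(r)+e(r),\qquad\mathbb E\|e(r)\|^2=O(bE).
$$

The matrix contracts $\mathbf 1^\perp$ by the factor $1-c_0/(2\Delta)$. By Minkowski's inequality, $\zeta(r)$ deviates from its mean by $O(E)$ per group in mean square.

The couriers distribute the offsets during the next lap. At its end, all agents adopt them and set $x_i=\tilde x_i+c_g$. Over two laps, $\bar z_g$ moves by $O(1)$ in mean square. Minkowski's inequality now gives $\sqrt V\le\sqrt{T/2+O(E)}+O(\sqrt E)$. ∎

### D. Proof of Theorem 3

Let $\lambda=\lfloor N^{1/7}\rfloor$, $a=\lambda^3$, $Q=\lambda^4$, and $\kappa=1/\lambda$. Fix a spanning tree with root $o$.

**Clusters.** Split the tree into edge-disjoint subtrees, called *clusters*, with between $Q$ and $3Q$ edges each. To do so, repeatedly take a lowest vertex with at least $Q$ edges below it, and detach enough of its branches to collect between $Q$ and $2Q$ edges. Add the final remainder to the last cluster.

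The *top* of a cluster is its vertex closest to $o$, and its other vertices are its *members*. No agent is a member of two clusters. In each cluster, choose a *sample* of $a$ members that form a subtree together with the top.

**Protocol.** We describe the operations without noise. Each step has the form (VI.1).

A *job* on a cluster first processes the sample edges from the leaves upward. Each parent takes a weighted average with its child, so that the top ends with the mean of the sample. The job then processes all cluster edges downward, each child copying its parent. It lasts at most $4Q$ slots.

A *round* runs one job on each cluster, in order of nondecreasing depth of the top. Its length is $P\le N+aN/Q=N+N/\lambda$.

A *tour* carries the value of $o$ along a depth-first traversal of the tree. On descending an edge, the endpoints swap states. On ascending from child $j$ to parent $i$, agent $i$ takes $x_j$ and agent $j$ takes $(1-\kappa)x_i+\kappa x_j$. A tour lasts $2(N-1)$ slots and has matrix $(1-\kappa)I+\kappa\mathbf 1e_o^\top$.

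The protocol repeats an *epoch* of $\lambda$ rounds followed by one tour.

**Effect of tours.** Fix a slot $k$ outside the tours. Let $M_m$ be the product of the update matrices of slots $k,k-1,\dots,k-m+1$. Then

$$
\mathbb E\big(x_i(k+1)-x_j(k+1)\big)^2=\sum_{m=0}^k\|(e_i-e_j)^\top M_m\|^2. \tag{D.1}
$$

Let $p_i(m)$ be row $i$ of the same product with all tour steps replaced by the identity. Put $d=p_i(m)-p_j(m)$. A complete tour multiplies a zero-sum row vector by $1-\kappa$. If the product contains $t$ complete tours and no partial one, the summand in (D.1) is $(1-\kappa)^{2t}\|d\|^2$.

At any moment of a tour, each uncarried value affects the final state of only one agent, with weight at most one. These agents are distinct and differ from $o$. The carried value affects $o$ with weight one and each other agent with weight at most $\kappa$. Since $\|d\|_1\le2$, a product that also contains a partial tour has summand at most $(1-\kappa)^{2t}(2\|d\|^2+8\kappa^2)$.

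In both cases, $\|d\|^2\le\|p_i(m)\|^2+\|p_j(m)\|^2$, because the rows are nonnegative.

**Effect of jobs.** View $p_i(m)$ as the law of a walker that starts at $i$ and runs backward in time. A complete job sends a walker anywhere in its cluster to a uniform member of the sample. Let $\alpha_i$ be the first $m$ by which this has surely happened. Then $\alpha_i=O(N)$, and we use $\|p_i(m)\|^2\le1$ for $m<\alpha_i$.

Let $m\ge\alpha_i$. Between jobs, the walker occupies an agent only if the latest job it met on that agent's own cluster put it there. Every entry of $p_i(m)$ is then at most $1/a$. During a job that the walker enters with probability $\mu$, it follows that $\|p_i(m)\|^2\le1/a+\mu^2$.

After a job, the walker is at a member of that cluster. Any other cluster containing this agent has a deeper top, so its job in this round has already been passed in backward time. The walker thus enters at most one job per round. Each round contributes at most $P/a+4Q$ to $\sum_{m\ge\alpha_i}\|p_i(m)\|^2$.

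**Total variance.** Summing the geometric series over epochs bounds (D.1) by

$$
\beta(\alpha_i+\alpha_j)+O\Big(\frac{\lambda(N/a+Q)+\kappa^2N}\kappa\Big)=\beta(\alpha_i+\alpha_j)+O(N/\lambda).
$$

Here $\beta=2$ in the first round after a tour, and $\beta=1$ in the other rounds. In particular, all pairwise mean-square differences are $O(N)$. This remains true during tours, when each state is a convex combination of the states at the start of the tour, plus noise of variance at most $2N$.

Tours and first rounds occupy a fraction $O(1/\lambda)$ of the slots, so they contribute $O(N/\lambda)$ to $V$. In any other slot, at most $3Q+1$ agents lie in the active cluster. For each remaining agent $i$, fix a cluster containing it. Then $\alpha_i$ is at most the time since the last job on that cluster began. Hence $\alpha_i$ averages at most $P/2+O(Q)$ over agents and these slots.

Finally, $\|\Omega x\|^2=\frac1{2N}\sum_{i,j}(x_i-x_j)^2$ gives $V\le N/2+O(N/\lambda)$. ∎

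### E. Proof of Proposition 6

Define $M_m$ as in Appendix D. It is now doubly stochastic, so

$$
\mathbb E\|\Omega x(k+1)\|^2=\sum_{m=0}^k\big(\|M_m\|_F^2-1\big). \tag{E.1}
$$

**Lower bound.** We use a potential in the spirit of the entropy argument for repeated averages [17]. Let $h$ interpolate $2^{-t}$ linearly between nonnegative integers, and let $\psi=h^{-1}$. Both functions are convex and decreasing, and $\psi(v/2)=\psi(v)+1$.

Build $M_m$ from the identity, one slot at a time. A step with gain $\kappa$ mixes two nonnegative rows with squared norms $v_1$ and $v_2$. Put $\mu=(1-\kappa)^2/((1-\kappa)^2+\kappa^2)$. Since $(1-\kappa)^2+\kappa^2\ge1/2$, the new squared norms are at least

$$
\tfrac12\big(\mu v_1+(1-\mu)v_2\big)\qquad\text{and}\qquad\tfrac12\big((1-\mu)v_1+\mu v_2\big).
$$

By convexity, $\sum_i\psi(v_i)$ grows by at most $2$ per slot. It starts at $0$, so Jensen's inequality gives $\|M_m\|_F^2\ge Nh(2m/N)$. The terms of (E.1) are nonnegative and $\int_0^\infty h=3/2$. Therefore

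$$
V\ge\frac N2\int_0^\infty\big(h(t)-1/N\big)_+\,dt=\frac{3N}4-O(\log N).
$$

**Upper bound.** We serialize the dimension exchange method [18]. Label the agents $0,\dots,N-1$ and cycle through phases $j=0,\dots,d-1$. Phase $j$ takes the $N/2$ pairs that differ in bit $j$, in increasing order, and averages each with gain $1/2$.

Agent $y$ is served within $2^j$ slots of position $y/2$ in the phase. Its gap between consecutive phases $j$ and $j'$ is therefore $N/2+O(2^j+2^{j'})$. The error term averages $O(N/d)$ over the phases.

A row of $M_m$ is the law of a backward walker that has one contact per phase. Each of its first $d$ contacts randomizes a new bit. After $c\le d$ contacts, its position has probability $2^{-c}$, and thereafter probability $1/N$.

The row thus contributes to (E.1) at most the time since the agent's last contact, plus the expected earlier gaps weighted by $2^{-c}$ for $c\ge1$. The first part averages $N/4+O(N/d)$, and the second averages at most $N/2+O(N/d)$. ∎
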